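\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Quid Pro Quo under Collusion: Tight Bounds for\\
Linking Mechanisms That Test Few Players at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linking mechanism shares a stream of tasks among $n$ players without payments.
The players publish normalized costs, statistical tests check the published values, and a fixed rule selects who works.
In the Quid Pro Quo mechanism of Santos, Fern\'andez Anta and L\'opez Fern\'andez, an honest player does $1/(n^2+n)$ normalized work per task, provided that the other players act independently.
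We ask what a linking mechanism can promise her when they all collude.
As in the original analysis, true costs are independent and tests are perfect.

If each player is tested separately, the best guarantee over all rules is exactly $1/(3n)$, against $1/(2n)$ for random assignment.
In fact, for every $n$ and every nonnegative cost distribution with finite mean, it is optimal to sample two players and select the one with the lower value.
This rule remains asymptotically optimal for normalized work when the number of honest players is $o(\sqrt n)$.
If a test may examine a fixed number $r$ of players jointly, the optimal normalized work is $\Theta(n^{-2}\log n)$ for $r=2,3$ and $\Theta(n^{-2})$ for $r\ge4$.
So tests on four players are necessary and sufficient to recover the collusion-free work up to a constant factor.
The lower bounds do not apply to mechanisms that react to past assignments.
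\end{abstract}

\section{Introduction}

The nodes of a peer-to-peer or volunteer system all benefit from tasks that only one of them has to execute.
Each node knows its own cost, the costs are in unrelated units, and there is no currency.
The \emph{Quid Pro Quo} (QPQ) mechanism of Santos, Fern\'andez Anta and L\'opez Fern\'andez~\cite{qpq} is a simple solution to this problem.
For each task, a player publishes the quantile of her cost within her own cost distribution, called her \emph{normalized cost}.
A goodness-of-fit test checks that her values look uniform on $[0,1]$, and the player with the lowest value executes the task.
The expected normalized work of an honest player is $1/(n^2+n)$ per task, while random assignment gives $1/(2n)$.
The gain is thus a factor of order $n$.

This analysis requires the players to act independently.
A group can correlate its values while the history of each member remains perfectly uniform.
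The authors of~\cite{qpq} leave open how to handle such groups, and they also ask whether other tests would be better.

We determine how far their design can be taken in this direction.
We allow any tests and any assignment rule, and we limit the number $r$ of players whose histories one test may read.
For $r=1$, as in QPQ, the gain over random assignment that survives collusion is exactly a factor $3/2$.
A gain of order $n$ returns at $r=4$, and not before.

\subsection{State of the Art}

Linking mechanisms are due to Jackson and Sonnenschein~\cite{js}.
They noticed that individual quotas leave room for collusion, and they closed that room by also controlling the joint distribution of the announcements.
In our terms, this is the extreme case $r=n-1$.
Individual quotas and budgets remain a standard tool~\cite{gbi,border}, and QPQ itself was extended to correlated types in~\cite{corr}.

The closest work is by Lin, Banerjee, Fikioris and Tardos~\cite{border}.
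They allocate a \emph{good} using one-bit bids, an individual quota on bids, and a fixed rule.
Their mechanism guarantees each player half of her ideal utility against any coalition, and they show that no rule for resolving their bids has a better worst-case factor.
So for goods, separate tests lose only a constant factor.
For tasks we show that the loss is linear in $n$, however rich the messages are, and we find an optimal rule for every cost distribution.

Optimal guarantees against coalitions are known outside the class that we study.
Cs\'oka, Liu, Rodivilov and Teytelboym~\cite{gum} keep accounts of the externality of each report, which depends on the reports of many players.
This approach has prior-free~\cite{csoka} and sampled~\cite{spec} versions.
For goods, an auction that charges credits to the winner also suffices~\cite{first}.
Our results show that, for tasks, such accounting cannot be replaced by individual quotas.

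Two other lines of work have shaped the proofs.
The first is hashing with limited independence~\cite{indyk,pt,thorup}.
From P\u{a}tra\c{s}cu and Thorup~\cite{pt} we take the use of moment bounds at dyadic scales, and the recursive splitting that occasionally sends all points to one side.
That several low values are more robust than the minimum is the theme of~\cite{thorup}.
The lower bounds in~\cite{pt} concern fixed algorithms.
Ours must defeat every rule, including rules that try to recognize the honest player as the one who does not fit the pattern of the others.
The second line is design under unknown correlation, where simple rules are often optimal~\cite{carroll,dictator}.
The rule of two random choices is familiar from load balancing~\cite{abku}.

\subsection{Contributions}

The first three contributions assume perfect tests.
The \emph{guarantee} of a rule is the largest expected cost per task that the other players can impose on an honest player while passing the tests.

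\paragraph{Separate tests}
For $r=1$, the optimal guarantee is exactly $\E[\min(C,C')]/n$, where $C$ and $C'$ are independent copies of the player's cost (Theorem~\ref{t:two}).
This holds for every $n\ge2$ and every nonnegative cost with finite mean.

\paragraph{Smaller coalitions}
If $r=1$ and at least $m$ players are honest, the optimal guarantee on normalized work is of order $\min\{1/(3n),\,1/(m^2+m)\}$.
This expression is asymptotically exact when $m/\sqrt n$ tends to $0$ or to $\infty$ (Theorem~\ref{t:m}).

\paragraph{Joint tests}
We give one rule that, for each fixed $r\ge2$, is optimal up to a constant factor for all cost distributions whose mean is at most a constant times their median (Theorem~\ref{t:joint}).
Table~\ref{tab} shows the outcome for normalized work.
No fixed $r$ comes within a constant factor of the collusion-free cost for every distribution (Corollary~\ref{c:power}).

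\paragraph{Real tests}
For bounded costs and fixed $n$, explicit tests approach the optimal guarantees against full collusion as the number of tasks grows (exactly for $r=1$, and up to the constant factor above for $r\ge2$).
The corresponding lower bounds persist for tests that rarely reject honest players.
If the lowest score executes, and each score depends only on that player's own history and on independent randomness, a lower bound of $1/(6n)$ holds whatever the error rate.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c|c|c|c}
 & $r=1$ & $r=2,3$ & $r=4,5$ & fixed $r\ge6$\\ \hline
Rule of QPQ & $1/6$ & $\Theta(n^{-1})$ & $\Theta(n^{-2}\log n)$ & $\Theta(n^{-2})$\\
Best rule & $1/(3n)$ & $\Theta(n^{-2}\log n)$ & $\Theta(n^{-2})$ & $\Theta(n^{-2})$
\end{tabular}
\caption{Normalized work guaranteed against the other $n-1$ players, with perfect tests on $r$ players.}
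\label{tab}
\end{table}

\subsection{Structure}

Section~\ref{s:def} sets up the model.
Section~\ref{s:basic} treats separate tests, and Section~\ref{s:pool} treats joint tests.
Section~\ref{s:real} passes from perfect tests to finite histories, and Section~\ref{s:end} lists open questions.

\section{Definitions}\label{s:def}

The players are $N=\{1,\dots,n\}$, with $n\ge2$.
For each task, player $i$ privately observes her normalized cost $U_i$.
These variables are uniform on $(0,1)$ and independent across players and tasks.
Her real cost is $q(U_i)$, where $q:(0,1)\to[0,\infty)$ is her quantile function.
Throughout, $q$ is nondecreasing and has finite mean $\bar q$.
The choice $q(u)=u$ gives the \emph{normalized work} of~\cite{qpq}.

An \emph{honest} player publishes $U_i$.
As in~\cite{qpq}, values are broadcast reliably and concurrently, and the selected player does execute the task.
In particular, a coalition chooses its values without seeing the current values of the honest players.

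\begin{defn}[Rule]
A \emph{rule} is a measurable map $x$ from $[0,1]^n$ to probability vectors on $N$.
If the published values are $u$, player $i$ executes the task with probability $x_i(u)$.
\end{defn}

A \emph{linking mechanism of order $r$} consists of a rule and of tests that each read the published histories of at most $r$ players.
Following~\cite{qpq}, we first take the tests to be perfect: they accept exactly the distribution produced by honest play.
This leaves a coalition the following options.

\begin{defn}[Attack]
An \emph{$r$-attack} by a coalition $D\subseteq N$ is a random vector $Z=(Z_j)_{j\in D}$, independent of the values of the honest players, in which any $r$ or fewer coordinates are independent and uniform on $(0,1)$.
\end{defn}

\begin{defn}[Guarantee]
The \emph{guarantee} of a rule $x$, and the optimal guarantee, are
\[
g_r(x,q)=\max_{i\in N}\ \sup_Z\ \E\big[q(U_i)\,x_i(U_i,Z)\big],
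\qquad G_r(n,q)=\inf_x g_r(x,q),
\]
where $Z$ ranges over the $r$-attacks by $N\setminus\{i\}$.
\end{defn}

Smaller coalitions are included, since some coordinates of $Z$ may be played honestly.
Our lower bounds allow the rule to depend on $q$.
The rules in our upper bounds do not depend on $q$, so they serve players with different distributions simultaneously.

Nothing is lost by using quantiles as messages.
Suppose that a mechanism has other messages, and that each player's prescribed message is a possibly random function of her current cost.
Composing these functions with the assignment gives a rule.
A coalition carries out an attack by applying the prescribed functions to the fake quantiles $Z_j$, and then any $r$ messages have their honest joint distribution.

The following observation turns an attack into a bound for all rules.

\begin{lem}\label{l:dual}
If $p$ is the density of an $r$-attack on $(0,1)^{n-1}$, then
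\[
n\,G_r(n,q)\ \ge\ \int_{(0,1)^n}\min_{i\in N}\ q(u_i)\,p(u_{-i})\,du .
\]
\end{lem}
\begin{proof}
For every rule $x$ and player $i$, we have $g_r(x,q)\ge\int x_i(u)q(u_i)p(u_{-i})\,du$.
Add these inequalities and use $\sum_i x_i(u)=1$.
\end{proof}

\section{Basic Linking Mechanisms}\label{s:basic}

In this section each player is tested separately, so $r=1$.

\paragraph{Collusion in QPQ}
Let $n-1$ players choose a random cell of a fine equal partition of $(0,1)$ and draw $n-1$ independent uniform values in that cell.
They distribute these values among themselves in the order of their true normalized costs.
The value published by each member is uniform.
As the cells shrink, the work of the remaining player under QPQ tends to $\int_0^1u(1-u)\,du=1/6$.
The coalition receives half of the tasks and gives each to its cheapest member, so the work of a member tends to $1/(2n(n-1))$.
For $n\ge4$, every member gains, and the honest player is worse off than under random assignment.

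\paragraph{The optimal rule}
The \emph{two-choice rule} samples a uniformly random pair of players and selects the one with the lower value, breaking ties by index.
It ignores all but two of the published values.
Nevertheless, no rule has a better guarantee.

\begin{thm}\label{t:two}
For every $n\ge2$ and every $q$,
\[
G_1(n,q)=\frac1n\,\E\big[\min\{q(U),q(U')\}\big],
\]
where $U,U'$ are independent and uniform.
The two-choice rule attains this value.
For normalized work the value is $1/(3n)$.
\end{thm}
\begin{proof}
Under the two-choice rule, player $i$ is sampled with probability $2/n$.
The value of her partner is uniform and independent of $U_i$, whatever the attack.
Her cost is therefore $\frac2n\int_0^1q(u)(1-u)\,du$, which is the stated value.

For the lower bound we may assume $q>0$.
Indeed, $g_1(x,q+\varepsilon)\le g_1(x,q)+\varepsilon$, and we can let $\varepsilon\to0$.
For $\lambda>0$, put
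\[
A_\lambda=\{u:\lambda q(u)<1\},\qquad a_\lambda=\int_{A_\lambda}q(u)\,du .
\]
For every $u$,
\begin{equation}\label{e:layer}
\int_0^\infty q(u)\,\one\{u\in A_\lambda\}\,d\lambda=1 .
\end{equation}
Integrating over $u$ shows that $\lambda\mapsto a_\lambda$ is a probability density.
The coalition draws $\lambda$ from this density.
Its members then draw their values independently from the density $q\one_{A_\lambda}/a_\lambda$.
By~\eqref{e:layer} each value is uniform, so this is a $1$-attack.
Its density is
\[
p(z)=\int a_\lambda^{2-n}\prod_{j=1}^{n-1}q(z_j)\one\{z_j\in A_\lambda\}\,d\lambda ,
\]
where the integral runs over the $\lambda$ with $a_\lambda>0$.
Hence, for every $u\in(0,1)^n$ and every $i$,
\[
q(u_i)\,p(u_{-i})\ \ge\ \int a_\lambda^{2-n}\prod_{j=1}^{n}q(u_j)\one\{u_j\in A_\lambda\}\,d\lambda .
\]
The right side does not depend on $i$.
Integrating it over $u$ and applying Lemma~\ref{l:dual}, we get
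\[
n\,G_1(n,q)\ \ge\ \int_0^\infty a_\lambda^2\,d\lambda
=\int_0^1\!\!\int_0^1\frac{q(u)q(v)}{\max\{q(u),q(v)\}}\,du\,dv
=\E\big[\min\{q(U),q(U')\}\big].\qedhere
\]
\end{proof}

The attack makes low values more likely to come from the honest player, in the proportion that cancels the benefit of selecting them.
For $q(u)=u$, substituting $\theta=\min\{1,1/\lambda\}$ gives it a simple form:
\begin{equation}\label{e:attack}
Z_j=\theta\sqrt{V_j},\qquad
\theta=\begin{cases}1&\text{with probability }1/2,\\
\text{uniform on }(0,1)&\text{with probability }1/2,\end{cases}
\end{equation}
where the $V_j$ are independent and uniform.

\paragraph{Number of honest players}
One may hope that the obstacle disappears once several players are honest.
Let $G^{(m)}(n)$ be the optimal guarantee on normalized work when the coalition has $n-m$ members.
That is, it is the infimum over rules of the worst expected work of a player $i\in H$, over all sets $H$ of $m$ honest players and all $1$-attacks by $N\setminus H$.
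The rule may depend on $m$, but not on $H$.

\begin{thm}\label{t:m}
Let $\beta(n,m)=\min\{1/(3n),\,1/(m^2+m)\}$.
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $1\le m\le n$,
\[
c\,\beta(n,m)\le G^{(m)}(n)\le\beta(n,m).
\]
Moreover, $G^{(m)}(n)/\beta(n,m)\to1$ as $n\to\infty$ if $m/\sqrt n\to0$ or $m/\sqrt n\to\infty$.
\end{thm}
\begin{proof}
The two-choice rule gives $1/(3n)$.
Under the rule of QPQ, an honest player works only if her value is the lowest in $H$, which gives $1/(m^2+m)$.

For the lower bound, choose $H$ uniformly among the sets of size $m$, and let the other players use~\eqref{e:attack}.
Fix a rule, and let $W$ be the expected total work of $H$.
The guarantee of the rule is at least $W/m$.
Given $\theta$ and the published vector $u$, the selected player is independent of $H$.
Therefore
\[
W\ \ge\ \E\Big[\min_i\ u_i\Pr(i\in H\mid\theta,u)\Big].
\]
Put $y_j=1/u_j$, $Y=\max_{j\in N}y_j$, $R=\sum_{j\in N}y_j$ and $B=\{j:u_j\le\theta\}$.
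The likelihood of $H$ is $\prod_{j\notin H}2u_j\theta^{-2}\one\{j\in B\}$.
So all players outside $B$ are honest, and $K=|H\cap B|$ is determined by $(\theta,u)$.
The conditional probability that $H\cap B$ is a given subset of size $K$ is proportional to the product of the $y_j$ over that subset.

Let $e_k(S)$ be the $k$-th elementary symmetric polynomial of $(y_j)_{j\in S}$.
Expanding the product shows that $k\,e_k(S)\le e_1(S)\,e_{k-1}(S)$.
Thus, if $K\ge1$ and $i\in B$,
\[
u_i\Pr(i\in H\mid\theta,u)
=\frac{e_{K-1}(B\setminus i)}{y_i\,e_{K-1}(B\setminus i)+e_K(B\setminus i)}
\ \ge\ \frac1{Y+R/K}.
\]
If $i\notin B$, the left side equals $1/y_i$, and the same bound holds.
We conclude that
\begin{equation}\label{e:phi}
W\ge\E[\Phi],\qquad \Phi=\frac{K}{KY+R}.
\end{equation}

We now estimate $\Phi$ as $n\to\infty$, writing $O_P$ and $o_P$ for bounds in probability.
The law of $\theta$ is fixed, $\theta>0$, and $K$ is binomial with parameters $(m,\theta)$ given $\theta$.
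The variable $V_j^{-1/2}$ has mean $2$ and exceeds $t\ge1$ with probability $t^{-2}$.
So the $y_j$ of the coalition have maximum $O_P(\sqrt n)$ and sum $2(n-m)/\theta+o_P(n)$.
Let $Y_H$ be the maximum of the honest $y_j$.
For $a\ge1$, we have $\Pr(Y_H>am)\le1/a$, and an honest $y_j$ truncated at $am$ has mean $1+\ln(am)$.
So $Y_H=O_P(m)$, and the honest $y_j$ have sum $O_P(m\ln 2m)$.

\emph{Case $m/\sqrt n\to0$.}
Here $KY=O_P(m\sqrt n)=o_P(n)$, so $n/(KY+R)-\theta/2\to0$ in probability.
Since $K/m\le1$, bounded convergence gives
\[
\frac nm\,\E[\Phi]\ \ge\ \E\Big[\frac Km\min\Big\{\frac\theta2,\frac n{KY+R}\Big\}\Big]
=\frac{\E[\theta^2]}2-o(1)=\frac13-o(1).
\]
The guarantee is thus at least $(1-o(1))/(3n)$.

\emph{Case $m/\sqrt n\to\rho\in(0,\infty]$.}
Now $K/m-\theta\to0$ in probability, so
\[
\frac1{m\Phi}=\frac Ym+\frac R{Km}
=\frac{Y_H}m+O_P\Big(\frac{\sqrt n}m+\frac n{m^2}+\frac{\ln 2m}m\Big).
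\]
This is $O_P(1)$, and hence $\liminf\E[m\Phi]>0$.
If $\rho=\infty$, the error term vanishes.
The variable $m/Y_H$ is $m$ times the minimum of $m$ independent uniform variables, so $m\Phi$ converges in law to an exponential variable of mean $1$.
Fatou's lemma then gives a guarantee of at least $(1-o(1))/m^2$.

Finally, suppose that $G^{(m)}(n)/\beta(n,m)\to0$ along some sequence.
Honest play shows that $G^{(m)}(n)\ge1/(n^2+n)$, so $n\to\infty$.
Along a subsequence $m/\sqrt n$ converges in $[0,\infty]$, which contradicts one of the two cases.
\end{proof}

\section{The Pool Mechanism}\label{s:pool}

We now allow tests on $r\ge2$ players.
Throughout this section,
\[
s=\lfloor r/2\rfloor,\qquad L=\lfloor\log_2n\rfloor,\qquad t_k=2^{-k},
\]
and $c,C$ denote positive constants that depend only on $r$ and may change from line to line.

Even under joint tests, a coalition can occasionally withhold all of its low values.
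The rule of QPQ then places the whole burden on the honest player.
The \emph{pool rule} of Algorithm~\ref{a:pool} responds to a shortage of low values by spreading the task over a larger set.

\begin{algorithm}[h]
\caption{Pool rule (for published values $u_1,\dots,u_n$)}\label{a:pool}
\begin{algorithmic}[1]
\STATE For $k=0,\dots,L$, let $P_k=\{j:u_j\le t_k\}$
\STATE Let $k^*$ be the largest $k$ with $|P_k|\ge nt_k/4$ (the index $k=0$ always qualifies)
\STATE Assign the task to a uniformly random member of the pool $P_{k^*}$
\end{algorithmic}
\end{algorithm}

\subsection{Formal Analysis of the Pool Mechanism}

We show that honesty is a best response, that the guarantee of the rule is controlled by
\[
\Lambda_s(n,q)=\sum_{k=1}^L\frac{q(t_k)}{(nt_k)^s},
\]
and that the same sum bounds the guarantee of every rule from below.

\paragraph{Players' strategies}
Both of our rules keep the incentive property of QPQ.

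\begin{prop}
Under the two-choice rule or the pool rule, suppose that the values of the other players are independent of player $i$'s cost and report.
Among all uniformly distributed reports, the honest one minimizes her expected cost.
\end{prop}
\begin{proof}
We check that $x_i$ is nonincreasing in $u_i$.
This is clear for two choices.
Under the pool rule, let $i$ belong to the pool and lower her value.
Then $k^*$ cannot decrease.
If it is unchanged, so is the pool.
If it increases, then $i$ has entered the new pool, and the new pool is a subset of the old one.

So her probability $X(z)$ of executing the task after reporting $z$ is nonincreasing.
Since $q$ is nondecreasing, the rearrangement inequality gives $\E[q(U_i)X(Z_i)]\ge\E[q(U_i)X(U_i)]$ for every uniform $Z_i$, however it is coupled with $U_i$.
\end{proof}

\paragraph{Cost of an honest player}

\begin{prop}\label{p:upper}
The pool rule satisfies $g_r(x,q)\le\frac Cn\big(\Lambda_s(n,q)+n^{-s}\bar q\big)$.
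\end{prop}
\begin{proof}
Fix a player $i$ and an $r$-attack $Z$.
For $1\le k\le L$, let $\nu_k$ be the number of $j\ne i$ with $Z_j\le t_k$.
Its mean is $\mu_k=(n-1)t_k\ge nt_k/2\ge1/2$.
Expand $\E[(\nu_k-\mu_k)^{2s}]$ as a sum of products of centered indicators.
By $2s$-wise independence, a term vanishes if some index appears exactly once.
Any other term has $d\le s$ distinct indices and absolute value at most $t_k^d$.
So the moment is at most $C\sum_{d=1}^s\mu_k^d\le C\mu_k^s$, and Markov's inequality gives
\begin{equation}\label{e:tail}
\Pr(\nu_k<nt_k/4)\le\Pr(\nu_k<\mu_k/2)\le C(nt_k)^{-s}.
\end{equation}

If $k^*=k$, player $i$ is selected with probability at most $4\cdot\one\{U_i\le t_k\}/(nt_k)$.
For $k<L$, the event $k^*=k$ implies $\nu_{k+1}<nt_{k+1}/4$.
The latter event is independent of $U_i$ and has probability at most $C(nt_k)^{-s}$.
For $k=L$ we use the trivial bound $1\le2^s(nt_L)^{-s}$.
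Her expected cost is therefore at most
\[
\frac Cn\sum_{k=0}^L(nt_k)^{-s}\,\frac1{t_k}\int_0^{t_k}q(u)\,du .
\]
The average of $q$ over $(0,t_k)$ is $\bar q$ for $k=0$, and it is at most $q(t_k)$ for $k\ge1$.
\end{proof}

\paragraph{Optimality}
To match this bound we need a single attack that leaves $(0,t_k]$ empty with probability of order $(nt_k)^{-s}$ at every scale $k$.
The attack must also hide the honest player: in Lemma~\ref{l:dual}, the density has to be large \emph{whichever} coordinate is removed.
There are about $\log_2n$ scales, so we cannot afford to lose a constant factor at each one.
The next lemma provides a splitting step whose losses are summable.

\begin{lem}\label{l:split}
There are $\gamma,\kappa,M_0>0$, depending only on $s$, with the following property.
For every $M\ge M_0$ there is a permutation-invariant distribution on $\{-1,+1\}^M$, with density $h_M$ relative to the uniform distribution, such that:
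\begin{enumerate}
\item any $2s+1$ of the signs are independent and unbiased;
\item all signs equal $+1$ with probability at least $\gamma M^{-s}$;
\item if $M>M_0$ and $\sigma'$ is obtained from $\sigma$ by deleting one coordinate, then $h_{M-1}(\sigma')/h_M(\sigma)$ is at least $e^{-\kappa/\sqrt M}$ when $\sigma$ is not constant, and at least $1/3$ when it is constant.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X=X(\sigma)=M^{-1/2}\sum_j\sigma_j$, and let $\psi_a(y)=y^{2a}e^{-y^2}$ for $0\le a\le s$.
In this proof $\E$ refers to uniform signs.
Let $Q_M$ be the matrix with entries $\E[X^{2b}\psi_a(X)]$, for $0\le b,a\le s$.
Let $Q$ be the same matrix for a standard normal variable.
It is the Gram matrix of $1,y^2,\dots,y^{2s}$ for a positive weight, so it is invertible.
By the Berry--Esseen theorem, the distribution function of $X$ is uniformly within $O(M^{-1/2})$ of the normal one.
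The functions $y^{2b}\psi_a(y)$ have bounded variation, so $Q_M=Q+O(M^{-1/2})$.

Put $v_M=(M^{b-s})_{b=0}^s$ and $v=(0,\dots,0,1)$.
For large $M$, define
\[
f_M=1-2\gamma\sum_{a=0}^s(Q_M^{-1}v_M)_a\,\psi_a,\qquad
f=1-2\gamma\sum_{a=0}^s(Q^{-1}v)_a\,\psi_a .
\]
The function $f$ is Lipschitz, and $\sup|f_M-f|=O(M^{-1/2})$.
Choose $\gamma>0$ so that $|f-1|\le1/4$.
Then choose an integer $M_0\ge2s+1$ so that, for $M\ge M_0$, the matrix $Q_M$ is invertible and $1/2\le f_M\le3/2$.
Set
\[
h_M(\sigma)=f_M(X(\sigma))+\gamma\,2^MM^{-s}\,\one\{\sigma\text{ is constant}\}.
\]

For $0\le b\le s$, the second term contributes $2\gamma M^{b-s}$ to $\E[h_MX^{2b}]$, and the first contributes $\E[X^{2b}]-2\gamma M^{b-s}$.
Odd moments vanish by symmetry.
So $h_M$ is a probability density, and it preserves the moments of $X$ up to order $2s+1$.
The $d$-th elementary symmetric polynomial of the signs is a polynomial of degree $d$ in $X$.
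Its mean therefore remains zero for $1\le d\le2s+1$.
By permutation invariance, every product of $d$ distinct signs has mean zero.
This proves the first claim, and the second is immediate.

For the third, note that $|X(\sigma')-X(\sigma)|=O(M^{-1/2})$ uniformly in $\sigma$, where $X(\sigma')$ is normalized by $\sqrt{M-1}$.
Hence $f_{M-1}(X(\sigma'))$ and $f_M(X(\sigma))$ differ by $O(M^{-1/2})$.
Both lie in $[1/2,3/2]$, so their logarithms also differ by $O(M^{-1/2})$.
This settles the case of nonconstant $\sigma$.
If $\sigma$ is constant, then $h_{M-1}(\sigma')\ge\frac12+\gamma2^{M-1}M^{-s}\ge h_M(\sigma)/3$.
\end{proof}

\begin{prop}\label{p:lower}
For every $n\ge2$ and every $q$, we have $G_r(n,q)\ge\frac cn\Lambda_s(n,q)$.
\end{prop}
\begin{proof}
Put $h_M=1$ for $0\le M<M_0$.
For $d\in\{n-1,n\}$, generate a point of $(0,1)^d$ in $L$ steps.
Initially all coordinates are active.
At step $k$, the $M_k$ active coordinates draw signs according to $h_{M_k}$.
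Those with sign $+1$ receive independent uniform values in $(t_k,2t_k)$ and become inactive.
After step $L$, the remaining coordinates receive independent uniform values in $(0,t_L)$.

Outside a null set, the point $u$ determines the numbers $M_k=|\{j:u_j\le2t_k\}|$ and the sign vectors $\sigma^k$.
Uniform signs would produce a uniform point, so the density of $u$ is
\[
p_d(u)=\prod_{k=1}^Lh_{M_k}(\sigma^k).
\]
Fix at most $2s+1$ coordinates.
At each step, conditionally on all earlier steps, those of them that are active receive independent unbiased signs.
Their final values are therefore independent and uniform.
Since $r\le2s+1$, the density $p_{n-1}$ is an $r$-attack.
We compare it with $p_n$.

Let $b=\max\{32,M_0\}$, and consider $k\ge1$ with $nt_k\ge b$.
Define the subsets of $(0,1)^n$
\[
F_k=\Big\{\tfrac32nt_\ell\le M_\ell\le\tfrac52nt_\ell\ \text{ for }1\le\ell\le k\Big\},
\qquad E_k=F_k\cap\{\text{all signs at step $k$ are }+1\}.
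\]
Under $p_n$, pairwise independence shows that $M_\ell$ has mean $2nt_\ell$ and variance at most $2nt_\ell$.
By Chebyshev's inequality, $F_k$ fails with probability at most $\sum_{\ell\le k}8/(nt_\ell)\le16/(nt_k)\le1/2$.
The event $F_k$ is determined before step $k$, so the second claim of Lemma~\ref{l:split} gives
\[
\int_{E_k}p_n(u)\,du\ \ge\ \frac\gamma2\Big(\frac52nt_k\Big)^{-s}.
\]

Let $u\in E_k$.
For $\ell<k$ we have $0<M_{\ell+1}\le\frac54nt_\ell<M_\ell$, so $\sigma^\ell$ is not constant.
Also $M_\ell>M_0$ for $\ell\le k$, and no coordinate is active after step $k$.
Removing coordinate $i$ from $u$ deletes one sign at each step where $i$ is active, and it changes nothing else.
By the third claim of Lemma~\ref{l:split}, for every $i$,
\[
\frac{p_{n-1}(u_{-i})}{p_n(u)}\ \ge\ \frac13\exp\Big(-\kappa\sum_{\ell<k}(nt_\ell)^{-1/2}\Big)\ \ge\ \frac{e^{-\kappa}}3 ,
\]
because the geometric sum is at most $32^{-1/2}/(\sqrt2-1)<1$.
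Consequently,
\begin{equation}\label{e:hide}
\int_{E_k}\min_i\,p_{n-1}(u_{-i})\,du\ \ge\ c\,(nt_k)^{-s}.
\end{equation}
On $E_k$ the smallest coordinate lies in $(t_k,2t_k)$.
So the sets $E_k$ are disjoint, and $q(u_i)\ge q(t_k)$ on $E_k$ for all $i$.
Lemma~\ref{l:dual} now yields
\[
n\,G_r(n,q)\ \ge\ c\sum_{k\ge1:\ nt_k\ge b}\frac{q(t_k)}{(nt_k)^s}.
\]

At most $1+\log_2b$ terms of $\Lambda_s$ remain.
Each has $1\le nt_k<b$, and so is at most $q(t_k)$.
For such $k$, Lemma~\ref{l:dual} with $p=1$ gives $nG_r(n,q)\ge(1-t_k)^nq(t_k)\ge4^{-b}q(t_k)$, since $1-t\ge4^{-t}$ on $[0,1/2]$.
Adding the bounds proves that $\Lambda_s(n,q)\le C\,nG_r(n,q)$.
\end{proof}

Propositions~\ref{p:upper} and~\ref{p:lower} combine into the following result.

\begin{thm}\label{t:joint}
Let $r\ge2$ and $s=\lfloor r/2\rfloor$, and let $x$ be the pool rule.
There are $c,C>0$, depending only on $r$, such that for all $n\ge2$ and all $q$,
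\[
\frac cn\,\Lambda_s(n,q)\ \le\ G_r(n,q)\ \le\ g_r(x,q)\ \le\ \frac Cn\big(\Lambda_s(n,q)+n^{-s}\bar q\big).
\]
If $\bar q\le A\,q(1/2)$, then $n^{-s}\bar q\le A\Lambda_s(n,q)$, and the pool rule is optimal up to a factor that depends only on $r$ and $A$.
\end{thm}

\subsubsection{Bounds}

Let us evaluate the guarantee for $q(u)=u^a$.
When everybody is honest, QPQ costs each player $\E[(\min_jU_j)^a]/n=\Theta(n^{-1-a})$.

\begin{cor}\label{c:power}
Fix $a>0$ and $r\ge1$, and let $q(u)=u^a$ and $s=\lfloor r/2\rfloor$. Then
\[
G_r(n,q)=\begin{cases}
\Theta(n^{-1-s})&\text{if }s<a,\\
\Theta(n^{-1-a}\log n)&\text{if }s=a,\\
\Theta(n^{-1-a})&\text{if }s>a.
\end{cases}
\]
The collusion-free cost can thus be guaranteed up to a constant factor if and only if $r\ge2\lfloor a\rfloor+2$.
\end{cor}
\begin{proof}
For $r=1$ use Theorem~\ref{t:two}.
For $r\ge2$ use Theorem~\ref{t:joint} and the geometric sum $\Lambda_s=n^{-a}\sum_{k=1}^L(nt_k)^{a-s}$.
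\end{proof}

The case $a=1$ is the second row of Table~\ref{tab}.
The first row shows that the change of rule matters, since selecting the lowest value requires tests on six players.

\begin{cor}
For normalized work and fixed $r$, the guarantee of the rule of QPQ is as stated in Table~\ref{tab}.
\end{cor}
\begin{proof}
Let $\zeta=\min_jZ_j$.
The work of the honest player is $\E[\zeta^2]/2$.
For $r=1$ this is at most $\E[Z_j^2]/2=1/6$, with equality when all the $Z_j$ coincide.
For $r\ge2$, splitting $\E[\zeta^2]=\int_0^12t\Pr(\zeta>t)\,dt$ into dyadic intervals gives
\[
\frac34\sum_{k=1}^Lt_k^2\Pr(\zeta>t_k)\ \le\ \E[\zeta^2]\ \le\ t_L^2+3\sum_{k=1}^Lt_k^2\Pr(\zeta>t_k).
\]
By~\eqref{e:tail}, every attack has $\Pr(\zeta>t_k)\le C(nt_k)^{-s}$.
By~\eqref{e:hide}, the attack $p_{n-1}$ has $\Pr(\zeta>t_k)\ge c(nt_k)^{-s}$ whenever $nt_k\ge b$.
The other values of $k$ contribute $O(n^{-2})$, which honest play already matches.
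The guarantee is therefore of order $n^{-2}\sum_{k=1}^L(nt_k)^{2-s}$, which gives the three remaining entries.
\end{proof}

\section{Implementing the mechanisms in real environments}\label{s:real}

We now drop the assumption of perfect tests and consider $T$ tasks.
A coalition may adapt to the whole past.
The guarantee is the worst expected cost of an honest player, averaged over the $T$ tasks.

Algorithm~\ref{a:real} implements our rules.
Like QPQ, it replaces rejected values with random ones, and it needs no central entity.
Its random choices can come from a jointly controlled lottery~\cite{am}, as suggested in~\cite{qpq}.
Each player broadcasts a fresh uniform number with her value, and the sum modulo $1$ is used.
If one player is honest, this sum is uniform and independent of the past and of the published costs.
Let $\mathcal T=\{1/T,2/T,\dots,1\}\cup\{t_1,\dots,t_L\}$.
All counters start at zero.

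\begin{algorithm}[h]
\caption{Implementable mechanism of order $r$ (code for one task)}\label{a:real}
\begin{algorithmic}[1]
\STATE Let $z_j$ be the value published by $j$, or a fresh uniform value if $j$ is flagged
\STATE Assign the task from $z$, by the two-choice rule if $r=1$ and by the pool rule if $r\ge2$
\FORALL{$S\subseteq N$ with $1\le|S|\le r$, and all $t\in\mathcal T$}
\STATE $\Gamma_{S,t}\leftarrow\Gamma_{S,t}+\prod_{j\in S}(\one\{z_j\le t\}-t)$
\STATE If $|\Gamma_{S,t}|>T^{2/3}$, flag all members of $S$ permanently
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}
Fix $n$ and $r$, and let $q\le1$.
As $T\to\infty$, the guarantee of Algorithm~\ref{a:real} exceeds the upper bound of Theorem~\ref{t:two} (for $r=1$) or of Proposition~\ref{p:upper} (for $r\ge2$) by at most $o(1)$.
\end{prop}
\begin{proof}
Let $i$ be honest.
Whether or not she is flagged, $z_i$ is uniform and independent of the past and of $z_{-i}$.
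So each counter with $i\in S$ is a martingale with increments bounded by $1$.
By Azuma's inequality, its absolute value exceeds $T^{2/3}$ at a given time with probability at most $2\exp(-T^{1/3}/2)$.
There are $O(T)$ counters and $T$ times, so $i$ is flagged with probability $o(1)$.
Her average cost is thus at most $\E[q(U)x_i(U,Z)]+o(1)$, where $Z$ is the vector $z_{-i}$ of a uniformly random task and $U$ is an independent uniform variable.

Once any counter has crossed the threshold, all its players are flagged, and its later increments have conditional mean zero.
Its final expectation is therefore at most $T^{2/3}+1$ in absolute value.
Writing $\xi_j=\one\{Z_j\le t\}-t$, we obtain
\[
\Big|\E\prod_{j\in S}\xi_j\Big|\le2T^{-1/3}
\qquad\text{for }t\in\mathcal T,\ S\subseteq N\setminus\{i\},\ 1\le|S|\le r .
\]
For $r=1$, the distribution function of each $Z_j$ is then uniformly within $o(1)$ of the identity.
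So the computation for the two-choice rule holds up to $o(1)$.
For $r\ge2$, each $\xi_j$ takes two values, so $(\sum_j\xi_j)^{2s}$ is a multilinear polynomial of degree at most $2s$ in the $\xi_j$.
For $t=t_k$, its mean is therefore within $o(1)$ of its mean under independence.
Hence~\eqref{e:tail} holds up to $o(1)$, and the proof of Proposition~\ref{p:upper} uses nothing else about the law of $Z$.
All these estimates are uniform over the strategies of the coalition.
\end{proof}

Conversely, real tests that are safe for honest players do no better than perfect ones.

\begin{prop}
Let $q\le1$.
Consider finitely many tests, each depending only on the published histories of a fixed set of at most $r$ players and on independent randomness.
Let $\eta$ be the sum of their probabilities of ever rejecting under honest play.
If a mechanism uses a fixed rule until the first rejection, its guarantee is at least $G_r(n,q)-\eta$, whatever it does afterwards.
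\end{prop}
\begin{proof}
Let the coalition play an independent copy of an $r$-attack at every task.
The histories of any $r$ players, including the honest one, have the same joint law as under honest play.
So a rejection occurs with probability at most $\eta$, and it lowers the expected cost per task by at most $\eta$.
Now take the worst player and the supremum over attacks.
\end{proof}

One could also try tests that reject often, or graded penalties.
Call a mechanism \emph{score-based} if the player with the lowest score executes the task, with ties broken by index.
A player's score may be any function of her identity, her own published history up to the current task, and shared randomness independent of the costs and of the published values.
This class contains Algorithm~2 of~\cite{qpq} with any test, any fixed threshold and any history length, when replacement values are truly random.

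\begin{prop}
For every $T$ and $q$, the guarantee of a score-based mechanism is at least $G_1(n,q)/2$.
For normalized work it is at least $1/(6n)$.
\end{prop}
\begin{proof}
Let $A$ and $B$ be independent sequences of independent uniform values.
In scenario $(i,A,B)$, player $i$ honestly publishes $A$, and all the others publish $B$.
Let $w_{i,\tau}$ be her expected cost at task $\tau$ in this scenario.
It is the same in scenario $(i,B,A)$.

Fix $\tau$ and the shared randomness.
Each player has one score under $A$ and one under $B$.
Take the lowest of these $2n$ scores, breaking ties by index.
If it is the score of $i$ under $A$, then $i$ executes task $\tau$ in scenario $(i,A,B)$, at cost $q(A_\tau)$.
The other case is symmetric.
Hence $2\sum_iw_{i,\tau}\ge\E[\min\{q(A_\tau),q(B_\tau)\}]=nG_1(n,q)$.
Averaging over $\tau$ and $i$ completes the proof.
\end{proof}

\section{Conclusion and future work}\label{s:end}

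Against the collusion of all other players, a linking mechanism with separate perfect tests obtains from $n$ players the same cost per task as from two.
For normalized work, tests on pairs recover the performance of QPQ up to a logarithmic factor.
Tests on triples do not remove that factor, and tests on four players do.

Our lower bounds concern tests on the published values.
They do not cover mechanisms that react to past assignments.
These include the auction of~\cite{first} and the heuristic threshold in Algorithm~3 of~\cite{qpq}, which depends on a player's accumulated utility.
How much protection that threshold gives is open.
We also do not know the leading constants for $r\ge2$, the limit in Theorem~\ref{t:m} when $m$ is proportional to $\sqrt n$, or the optimal guarantee under joint tests when the mean cost is much larger than the median.

\begin{thebibliography}{99}
\bibitem{qpq} A.~Santos, A.~Fern\'andez Anta and L.~L\'opez Fern\'andez, ``Quid Pro Quo: A mechanism for fair collaboration in networked systems,'' arXiv:1207.6045, 2012.
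\bibitem{js} M.~O.~Jackson and H.~F.~Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol.~75, 2007.
\bibitem{gbi} A.~Gorokh, S.~Banerjee and K.~Iyer, ``From monetary to nonmonetary mechanism design via artificial currencies,'' \emph{Mathematics of Operations Research}, vol.~46, 2021.
\bibitem{border} D.~Lin, S.~Banerjee, G.~Fikioris and \'E.~Tardos, ``Robust equilibria in shared resource allocation via strengthening Border's theorem,'' arXiv:2505.11431, 2025.
\bibitem{corr} A.~Santos, A.~Fern\'andez Anta, J.~A.~Cuesta and L.~L\'opez Fern\'andez, ``Fair linking mechanisms for resource allocation with correlated player types,'' \emph{Computing}, vol.~98, 2016.
\bibitem{gum} E.~Cs\'oka, H.~Liu, A.~Rodivilov and A.~Teytelboym, ``A collusion-proof efficient dynamic mechanism,'' working paper, 2024.
\bibitem{csoka} E.~Cs\'oka, ``Prior-free collusion-proof dynamic mechanisms,'' arXiv:2511.15727, 2025.
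\bibitem{spec} D.~X.~Lin, C.~Onyeze, G.~Fikioris, S.~Banerjee and \'E.~Tardos, ``Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation,'' arXiv:2610.25067, 2026.
\bibitem{first} E.~Cs\'oka, ``A 1.283 price-of-anarchy bound for the repeated virtual first-price auction,'' arXiv:2609.05499, 2026.
\bibitem{indyk} P.~Indyk, ``A small approximately min-wise independent family of hash functions,'' \emph{Journal of Algorithms}, vol.~38, 2001.
\bibitem{pt} M.~P\u{a}tra\c{s}cu and M.~Thorup, ``On the $k$-independence required by linear probing and minwise independence,'' ICALP 2010; arXiv:1302.5127.
\bibitem{thorup} M.~Thorup, ``Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence,'' STOC 2013.
\bibitem{carroll} G.~Carroll, ``Robustness and separation in multidimensional screening,'' \emph{Econometrica}, vol.~85, 2017.
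\bibitem{dictator} I.~Arieli, Y.~Babichenko, I.~Talgam-Cohen and K.~Zabarnyi, ``A random dictator is all you need,'' COMSOC 2023.
\bibitem{abku} Y.~Azar, A.~Z.~Broder, A.~R.~Karlin and E.~Upfal, ``Balanced allocations,'' \emph{SIAM Journal on Computing}, vol.~29, 1999.
\bibitem{am} R.~J.~Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\end{thebibliography}

\end{document}
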